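# Lower bounds for primal–dual cone affine scaling with an arbitrary fixed inscribed cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine how much the cone affine scaling method of Sturm and Zhang can gain if its circular cone is replaced by any other fixed convex cone in the nonnegative orthant. We admit every feasible step that starts and ends in the scaled cone, and every feasible step that stays in the neighbourhood of the central path defined by the cone. To each cone we assign a geometric quantity $\rho$, its reach. We construct a linear program with $n$ variables on which reducing the duality gap by a factor $\varepsilon\le 1/16$ takes $\Omega(\min\{\sqrt n\log(1/\varepsilon)/\rho,\ n/\rho^2\})$ steps. For closed permutation invariant cones containing the circular one, $O(\sqrt n\log(1/\varepsilon)/\rho)$ suitably chosen steps suffice from any central point. We also prove that a cone with a $\nu$-self-concordant barrier has reach $O(\sqrt\nu)$. Such a cone therefore requires $\Omega(\sqrt{n/\nu}\,\log(1/\varepsilon))$ steps as long as $\log(1/\varepsilon)=O(\sqrt{n/\nu})$, and this order is sharp for the steps admitted.

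*Keywords:* Linear programming; Cone affine scaling; Lower bounds; Self-concordant barrier; Central path

## 1. Introduction

An affine scaling method replaces the nonnegative orthant by a simpler subset and optimizes over that subset. In Dikin's method [6] the subset is an ellipsoid. Among the primal–dual variants, that of Monteiro et al. [8] has an $O(nL^2)$ iteration bound, and that of Jansen et al. [7] an $O(nL)$ bound. Sturm and Zhang [13] used the largest inscribed circular cone, kept the iterates in a circular neighbourhood of the central path, and obtained $O(\sqrt nL)$. Berkelaar et al. [4] extended this method to semidefinite programming. A related method with circumscribed cones is due to Renegar and Sondjaja [12].

This development suggests enlarging the cone further. The orthant itself gives an optimal solution in one iteration, so a sufficiently large cone must help. The question is how large, and how complicated, it has to be.

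The lower bounds closest to this question concern particular steps or neighbourhoods. Todd and Ye [14] proved an $\Omega(n^{1/3})$ bound for a class of long-step methods with Newton directions. The results of Nesterov and Todd [11] give the order $\sqrt n\log(1/\varepsilon)$ for steps that are short in the primal–dual barrier metric. By adding redundant constraints to Klee–Minty cubes, Deza et al. [5] came within logarithmic factors of $\sqrt n$ for path following, and Mut and Terlaky [9] obtained every exponent below $1/2$ for a predictor–corrector method. Allamigeon et al. [1,2] count the segments of arbitrary polygonal curves in a wide neighbourhood. The exponential bound of [1] involves an extremely large range of duality gaps, and does not address the factor $\sqrt n$.

In this paper we treat all inscribed cones at once. The cone is fixed before the linear program is given, and the scaled iterates must lie in it. The steps may be chosen with full knowledge of the data and at any computational cost. For $\varepsilon\le1/16$ and $\log(1/\varepsilon)=O(\sqrt n/\rho)$, we show that a cone of reach $\rho$ saves at most a factor $O(\rho)$ in the worst case. Cones with a centrally symmetric section, such as ellipsoidal and $L_p$ cones, thus save only a constant factor. A cone with barrier parameter $\nu$ saves at most a factor $O(\sqrt\nu)$. This is precisely the factor that reappears in the standard iteration bound [10] for solving one subproblem over that cone.

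We borrow the counting of segments from [1,2], and the use of repeated constraints to steer the central path from [5]. The greedy selection in Section 2.3 is modelled on the barrier argument of Batson et al. [3] for matrices.

Our notation follows [13]. The primal and dual problems are

$$\min\{c^{\rm T}x\mid Ax=b,\ x\ge0\},\qquad \max\{b^{\rm T}y\mid A^{\rm T}y+s=c,\ s\ge0\},$$

with $x,s\in\mathbb R^n$ and $n\ge2$. Both are assumed to have interior solutions. For a feasible pair $(x,s)$ we put $v_j:=\sqrt{x_js_j}$. For an interior pair we put $D:=\operatorname{diag}(\sqrt{x_j/s_j})$, so that $v=D^{-1}x=Ds$. The pair is *central* if $v$ is a positive multiple of the all-one vector $e$. For an index set $S$, we write $e_S$ for its indicator vector and $z(S):=e_S^{\rm T}z$. Norms are Euclidean.

Section 2 defines the admitted steps and the reach, and relates the reach to the barrier parameter. Section 3 constructs the linear program. In Section 4 we prove the lower bound and its sharpness. Section 5 compares the results with those of [13] and discusses their limits.

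## 2. Inscribed cones

### 2.1. Steps governed by a cone

By an *inscribed cone* we mean a convex cone $C\subseteq\mathbb R^n_+$ with $e\in C$.

**Definition 2.1.** A move from a feasible pair $(x,s)$ to a feasible pair $(x^+,s^+)$ is a *$C$-step* if at least one of the following holds:

(a) the pair $(x,s)$ is interior, and both $D^{-1}x$ and $D^{-1}x^+$ belong to $C$;

(b) every pair on the segment from $(x,s)$ to $(x^+,s^+)$ has its vector $v$ in $C$.

Cone affine scaling with a cone $K\subseteq\mathbb R^{2n}_+$ minimizes the duality gap subject to feasibility and $(D^{-1}x^+,Ds^+)\in K$. Let

$$C=\{\bar x\mid(\bar x,\bar s)\in K\text{ for some }\bar s\}\tag{1}$$

be the primal projection of $K$. If the subproblem is to be feasible whatever $A$ is, then we must have $v\in C$, as the case $\operatorname{Ker}A=\{0\}$ shows. Under this condition, every full or damped step is of type (a). Type (b) covers line searches of any length, in any direction, within the neighbourhood $\{v\in C\}$.

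In [13], the projection (1) is the circular cone $C_0$ generated by the ball $\|z-e\|\le1$. Algorithm 1 of that paper takes steps of type (b) within

$$\mathcal N(\beta)=\{z\ge0\mid\sqrt{n-1}\,\tan(e,z)\le\beta\}\subset C_0,\qquad 0<\beta<1.$$

### 2.2. The reach of a cone

Call $f\in\mathbb R^n_+$ a *bounding vector* of $C$ if

$$f^{\rm T}z\le e^{\rm T}z/n\quad\text{for all }z\in C.$$

Taking $z=e$ gives $e^{\rm T}f\le1$, so the bounding vectors form a compact set.

**Definition 2.2.** The *reach* $\rho=\rho(C)$ is the smallest number such that every index set $J$ with $|J|\ge n/2$ contains the support of a bounding vector of norm at least $1/\rho$.

Since $\|f\|\le e^{\rm T}f\le1$, and since $e_J/n$ is always a bounding vector, we have

$$1\le\rho\le\sqrt{2n}.\tag{2}$$

For closed $C$, separation gives a geometric description, which we shall not need in the proofs. The reach is the largest radius for which there is a set $J$, $|J|\ge n/2$, such that every nonnegative vector of that length supported on $J$ lies below a point of the *section* $\{z\in C\mid e^{\rm T}z=n\}$.

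### 2.3. Reach and barrier parameter

We use two standard facts [10, Chapter 2] about a $\nu$-self-concordant barrier $F$ on the relative interior of a compact convex set $Q$. Let $\zeta^0$ be a relative interior point.

- The Hessian of $F$ at $\zeta^0$ is positive definite on the directions of $Q$, and its unit ellipsoid centred at $\zeta^0$ is contained in $Q$.
- For every $\zeta\in Q$, we have $F(\tfrac12(\zeta+\zeta^0))\le F(\zeta^0)+\nu\log2$.

**Theorem 2.1.** *Let $K\subseteq\mathbb R^{2n}_+$ be a closed convex cone whose primal projection $C$ contains $e$. Suppose that $Q=\{(\bar x,\bar s)\in K\mid e^{\rm T}\bar x=n\}$ has a $\nu$-self-concordant barrier, $\nu\ge1$. Then $\rho(C)\le50\sqrt\nu$.*

The hypothesis holds in particular if $K$ has such a barrier. A cone given directly in $\mathbb R^n$ is covered by taking $K=C\times\{0\}$.

**Proof.** Let $m=\lceil\nu\rceil\le2\nu$. By (2) we may assume that $m\le n/4$. Fix $J$ with $|J|\ge n/2$. We will find $S\subseteq J$ with $|S|=m$ and

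$$z(S)\le34m\,e^{\rm T}z/n\quad\text{for all }z\in C.\tag{3}$$

Then $e_S/(34m)$ is a bounding vector, so that $\rho\le34\sqrt m\le50\sqrt\nu$.

For large $T$, the compact set $Q_T=Q\cap\{e^{\rm T}\bar s\le T\}$ contains a point with $\bar x=e$. It has a $(\nu+1)$-self-concordant barrier $F$, obtained by adding $-\log(T-e^{\rm T}\bar s)$. Define

$$G(y):=\max\{y^{\rm T}\bar x-F(\bar x,\bar s)\},\qquad y\in\mathbb R^n,$$

and let $z(y)>0$ be the $\bar x$-part of the maximizer. Then $\nabla G(y)=z(y)$.

Differentiating the optimality condition shows that $\partial z_j/\partial y_j$ is the square of the largest change of $\bar x_j$ over the unit ellipsoid at the maximizer. This ellipsoid lies in the orthant. Hence

$$\partial z_j/\partial y_j\le z_j^2,\qquad\text{that is,}\qquad\partial(1/z_j)/\partial y_j\ge-1.$$

Consequently, if $z_j(y)\le4$, then raising $y_j$ by $1/8$ increases $G$ by at most

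$$\int_0^{1/8}\frac{dt}{1/4-t}=\log2.$$

Start with $S=\emptyset$, and maintain $y=e_S/8$. While $|S|<m$, the set $J\setminus S$ has at least $n/4$ elements. Since $e^{\rm T}z(y)=n$, one of them satisfies $z_j(y)\le4$, and we add it to $S$. At the end,

$$G(e_S/8)\le G(0)+m\log2.$$

Now take any $(\bar x,\bar s)\in Q_T$. Evaluating the maximand halfway between this point and the minimizer of $F$ gives

$$G(e_S/8)\ge\bar x(S)/16+G(0)-(\nu+1)\log2.$$

Thus $\bar x(S)\le16(m+\nu+1)\log2\le34m$ on $Q_T$. There are finitely many sets $S$, so one of them serves for arbitrarily large $T$. This proves (3). □

## 3. The linear program

Fix an inscribed cone $C$ with reach $\rho\le\sqrt n/288$, and put

$$M:=\Big\lfloor\frac{n}{8\rho^2}\Big\rfloor,\qquad h:=\frac{24\rho}{\sqrt n}\le\frac1{12},\qquad\theta:=\exp(-h).$$

We first select groups of coordinates that the cone does not allow to be large simultaneously.

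**Lemma 3.1.** *There are blocks $B_1,\dots,B_M$, each consisting of index pairs $(j,j')$ with weights $u_j>0$, such that no index occurs twice, the set $P$ of unused indices satisfies $|P|\ge n/2$, and for each $k$,*

$$\sum_{B_k}u_j^2=1,\qquad\sum_{B_k}u_j(z_j+z_{j'})\le\frac{8\rho}{n}\,z(P)\quad\text{for all }z\in C.\tag{4}$$

**Proof.** Take a bounding vector of norm at least $1/\rho$, and replace its entries below $1/(2\rho^2)$ by zero. Since the entries sum to at most 1, the resulting bounding vector $f$ has $\|f\|^2\ge1/(2\rho^2)$. Moreover,

$$z(\operatorname{supp}f)\le2\rho^2e^{\rm T}z/n\quad\text{for all }z\in C,\tag{5}$$

and in particular $|\operatorname{supp}f|\le2\rho^2$. As $4M\rho^2\le n/2$, Definition 2.2 lets us choose $2M$ such vectors successively, with disjoint supports.

Use two of these vectors for each block. Let $g$ be their sum, with nonzero entries $g_{(1)}\ge g_{(2)}\ge\cdots$. Pair the indices of $g_{(2l-1)}$ and $g_{(2l)}$, and give this pair the provisional weight $g_{(2l)}$. A last unpaired index remains unused. The largest entry of $g$ belongs to only one of the two vectors, so

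$$\sum_lg_{(2l)}^2\ge\frac12\sum_{l\ge2}g_{(l)}^2\ge\frac1{4\rho^2}.$$

Normalizing the weights therefore multiplies them by at most $2\rho$. The weighted sum in (4) is then at most $2\rho\,g^{\rm T}z\le4\rho\,e^{\rm T}z/n$.

Finally, summing (5) over the $2M$ vectors gives $z(P)\ge e^{\rm T}z/2$. This yields (4) and, for $z=e$, the bound on $|P|$. □

Let $c_0:=\sum_{k>M}\theta^{2k}$. Our linear program is

$$\begin{aligned}({\rm LP}_C)\qquad\text{minimize}\quad&c_0\alpha+\sum_{k=1}^M\theta^{2k}\sum_{B_k}u_j^2x_j\\
\text{subject to}\quad&x_l=\alpha&&(l\in P),\\
&x_j-x_{j'}=\alpha-\theta^{4k}&&((j,j')\in B_k,\ 1\le k\le M),\\
&x\ge0.\end{aligned}$$

Here $\alpha$ is only a name for one of the variables indexed by $P$. The problem is thus in standard form, with $n$ variables and a matrix with entries $0,\pm1$. Its optimal value is 0, attained at $\alpha=0$. Block $k$ creates a corner at $\alpha=\theta^{4k}$, where $x_j$ and $x_{j'}$ exchange roles.

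The kernel of the constraint matrix is spanned by the vectors $e_{\{j,j'\}}$ and by $e_P-\sum e_{\{j'\}}$. Hence $s\ge0$ is dual feasible if and only if

$$s_j+s_{j'}=u_j^2\theta^{2k}\quad((j,j')\in B_k),\qquad\sigma:=s(P)=c_0+\sum_k\sum_{B_k}s_{j'}.\tag{6}$$

Both problems clearly have interior solutions. By (6),

$$\sigma\le\sum_{k\ge1}\theta^{2k}\le\frac1{2h}.\tag{7}$$

The central pair with products $x_js_j=\mu$ satisfies $c_0\alpha\le n\mu$ and $\alpha\sigma=|P|\mu$. Therefore $\alpha\to0$ as $\mu\to0$, and $\alpha\to\infty$ as $\mu\to\infty$. By continuity there is a central pair $(x^0,s^0)$ with $\alpha=1$, which we take as the starting point. By (7),

$$(x^0)^{\rm T}s^0=n\sigma/|P|\le1/h.\tag{8}$$

On the other hand, let $m\ge0$ be an integer. Every feasible pair with $\alpha\ge\theta^{4m}$ has

$$x^{\rm T}s\ge c^{\rm T}x\ge\sum_{k>m}\theta^{2k}(\theta^{4m}-\theta^{4k})\ge\theta^{6m}\Big(\frac1{2h}-\frac12-\frac1{6h}\Big)\ge\frac{\theta^{6m}}{4h}.\tag{9}$$

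Here the terms with $k>M$ are covered by $c_0\alpha$, and we used $1/t-1/2\le1/(\exp t-1)\le1/t$.

## 4. Complexity analysis

In view of (8) and (9), it suffices to show that $\alpha$ decreases slowly.

### 4.1. An upper bound on the progress per step

By the Cauchy–Schwarz inequality, every feasible pair of $({\rm LP}_C)$ satisfies

$$\frac{8\rho}{n}\,v(P)\le\frac{8\rho}{n}\sqrt{n\alpha\sigma}=\frac h3\sqrt{\alpha\sigma}.\tag{10}$$

A method might try to relax (4) by keeping $\sigma$ large. The next lemma excludes this.

**Lemma 4.1.** *Let $0\le m\le M$ be an integer. If a feasible pair has $v\in C$ and $\alpha\le\theta^{4m}$, then $\sigma\le2\theta^{2m}/h$.*

**Proof.** In (6), the term $c_0$ and the blocks with $k\ge m$ contribute at most $\theta^{2m}/(1-\theta^2)\le\theta^{2m}/h$ to $\sigma$.

Consider a pair in block $k=m-l$, where $l\ge1$. We have

$$x_{j'}\ge\theta^{4k}-\theta^{4m}\ge\theta^{4k}(1-\theta^{2l}),\qquad\sqrt{s_{j'}}\le u_j\theta^k,$$

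so that

$$s_{j'}=\sqrt{s_{j'}}\,\frac{v_{j'}}{\sqrt{x_{j'}}}\le u_jv_{j'}\,\theta^{-m}\frac{\theta^l}{\sqrt{1-\theta^{2l}}}.$$

By (4) and (10), $\sum_{B_k}u_jv_{j'}\le(h/3)\theta^{2m}\sqrt\sigma$. Furthermore,

$$\sum_{l\ge1}\frac{\theta^l}{\sqrt{1-\theta^{2l}}}\le\int_0^\infty\frac{\theta^t\,dt}{\sqrt{1-\theta^{2t}}}=\frac\pi{2h}.$$

Combining these estimates, we obtain

$$\sigma\le\frac{\theta^{2m}}h+\frac\pi6\theta^m\sqrt\sigma\le\frac{\theta^{2m}}h+\theta^{2m}+\frac\sigma4.$$

Since $h\le1/12$, the lemma follows. □

**Lemma 4.2.** *Let $1\le k\le M$. A $C$-step that starts with $\alpha\ge\theta^{4(k-1)}$ ends with $\alpha^+>\theta^{4(k+1)}$.*

**Proof.** Suppose that $\alpha^+\le\theta^{4(k+1)}$. This inequality is preserved when $k$ is lowered, so we may take $k\ge1$ minimal with $\alpha\ge\theta^{4(k-1)}$. Put $\eta:=1-\theta^4\ge4h\theta^4$. From $h\le1/12$ we get

$$\eta\theta^4\ge4h\theta^8>2h,\qquad\eta\theta^6\ge4h\theta^{10}>h.\tag{11}$$

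*Type (a).* We have $\sigma\le2\theta^{2k-4}/h$. This follows from (7) if $k=1$, and from minimality and Lemma 4.1 otherwise. Define

$$\bar x:=D^{-1}x^+,\qquad\lambda:=\alpha/\theta^{4(k+1)},\qquad z:=v+\lambda\bar x\in C.$$

On $P$ we have $\bar x_l=(\alpha^+/\alpha)v_l$. Hence $z(P)\le2v(P)$.

For $(j,j')\in B_k$, primal feasibility gives

$$x_j\ge\alpha-\theta^{4k}\ge\eta\alpha,\qquad\lambda x^+_{j'}\ge\lambda(\theta^{4k}-\alpha^+)\ge\eta\alpha.$$

Therefore

$$z_j^2\ge x_js_j\ge\eta\alpha s_j,\qquad z_{j'}^2\ge\lambda v_{j'}\bar x_{j'}=\lambda x_{j'}^+s_{j'}\ge\eta\alpha s_{j'}.$$

By (6), it follows that $z_j+z_{j'}\ge u_j\theta^k\sqrt{\eta\alpha}$. Now (4) and (10) yield

$$\theta^k\sqrt{\eta\alpha}\le\frac{2h}3\sqrt{\alpha\sigma}.$$

Squaring and inserting the bound on $\sigma$ gives $\eta\theta^4\le8h/9$, contrary to (11).

*Type (b).* The segment contains a pair with $\alpha=\theta^{4(k-1)}$ and a pair with $\alpha=\theta^{4(k+1)}$. For $(j,j')\in B_k$, the first has $x_j\ge\eta\theta^{4k}$, and the second has $x_{j'}\ge\eta\theta^{4k}$. At their midpoint $(\hat x,\hat s)$, both coordinates are at least $\eta\theta^{4k}/2$. By (6),

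$$\hat v_j+\hat v_{j'}\ge u_j\theta^{3k}\sqrt{\eta/2}.$$

Also $\hat v\in C$ and $\hat\alpha\le\theta^{4(k-1)}$. Hence (4), (10) and Lemma 4.1 give

$$\theta^{6k}\,\frac\eta2\le\frac{h^2}9\,\hat\alpha\hat\sigma\le\frac{2h}9\,\theta^{6(k-1)}.$$

Thus $\eta\theta^6\le4h/9$, again contrary to (11). □

### 4.2. The lower bound

**Theorem 4.1.** *Let $C$ be an inscribed cone with reach $\rho\le\sqrt n/288$. Every sequence of $N\le n/(16\rho^2)$ $C$-steps for $({\rm LP}_C)$, starting at the central pair $(x^0,s^0)$, satisfies*

$$(x^N)^{\rm T}s^N\ge\frac14\exp\Big(-\frac{288\rho N}{\sqrt n}\Big)(x^0)^{\rm T}s^0.$$

**Proof.** We have $2N\le M$. Applying Lemma 4.2 with $k=1,3,\dots,2N-1$ shows that the last iterate has $\alpha\ge\theta^{8N}$. Now use (9) with $m=2N$, together with (8). □

**Corollary 4.1.** *For every inscribed cone $C\subseteq\mathbb R^n_+$ there are a linear program with $n$ variables and a central starting pair such that, for all $0<\varepsilon\le1/16$, reducing the duality gap by the factor $\varepsilon$ takes*

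$$\Omega\Big(\min\Big\{\frac{\sqrt n}\rho\log\frac1\varepsilon,\ \frac n{\rho^2}\Big\}\Big)$$

*$C$-steps. Under the hypothesis of Theorem 2.1, it takes*

$$\Omega\Big(\min\Big\{\sqrt{\frac n\nu}\,\log\frac1\varepsilon,\ \frac n\nu\Big\}\Big)$$

*$C$-steps. The implied constants are absolute.*

**Proof.** If $\rho>\sqrt n/288$, then $n/\rho^2$ is bounded, and at least one step is needed on any problem. Otherwise, apply Theorem 4.1 and $4\varepsilon\le\sqrt\varepsilon$. The second bound follows from the first by Theorem 2.1. □

### 4.3. Sharpness

We now show that chords of the central path attain these bounds. Take any linear program, and let $(x,s)$ and $(x^+,s^+)$ be its central pairs with products $\mu$ and $\tau^2\mu$, where $0<\tau<1$. Put

$$\bar x=D^{-1}x^+/\sqrt\mu,\qquad\bar s=Ds^+/\sqrt\mu.$$

Then $\bar x_j\bar s_j=\tau^2$ and $(\bar x-e)^{\rm T}(\bar s-e)=0$. This gives the well-known relations (cf. [15])

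$$g:=\bar x+\bar s-2\tau e\ge0,\qquad e^{\rm T}g=n(1-\tau)^2.\tag{12}$$

Along the chord,

$$v_j(t)^2/\mu=(1-t+t\tau)^2+t(1-t)g_j,\qquad0\le t\le1.$$

Since $(1-t+t\tau)^2\ge4\tau t(1-t)$, the vector $v(t)$ is a multiple of some $e+w$ with

$$w\ge0,\qquad\|w\|^2+2e^{\rm T}w\le\frac{n(1-\tau)^2}{4\tau}.\tag{13}$$

**Theorem 4.2.** *Let $C\supseteq C_0$ be a closed inscribed cone that is invariant under permutations of the coordinates. For every linear program, every chord of the central path with $\tau=1-\rho/(5\sqrt n)$ is a $C$-step of type* (b).

**Proof.** Put $m:=\max\{1,\lceil\rho^2/25\rceil-1\}\ge\rho^2/50$. By (2) we have $\tau\ge1/2$, so the right-hand side of (13) is at most $m$. We must show that $e+w\in C$. For $m=1$ this follows from $C_0\subseteq C$. We may thus assume that $25m<\rho^2\le2n$.

If $e+w\notin C$, then there is a vector $y$ with $y^{\rm T}z\ge0$ on $C$ and $y^{\rm T}(e+w)<0$. Let $S$ index the $m$ most negative entries of $y$, or all negative entries if there are fewer. Let $f\ne0$ equal $-y$ on $S$ and zero elsewhere. Outside $S$ we have $-y_j\le\|f\|/\sqrt m$. Hence

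$$0\le y^{\rm T}e<-y^{\rm T}w\le\|f\|\,\|w\|+\frac{\|f\|}{\sqrt m}\,e^{\rm T}w\le\frac32\sqrt m\,\|f\|.$$

The entries of $y$ outside $S$ therefore sum to $y^{\rm T}e+e^{\rm T}f\le\frac52\sqrt m\|f\|$. Their average lies between $0$ and $5\sqrt m\|f\|/n$.

By permutation invariance, replacing these entries by their average preserves $y^{\rm T}z\ge0$ on $C$. Consequently,

$$f^{\rm T}z\le5\sqrt m\,\|f\|\,e^{\rm T}z/n\quad\text{for all }z\in C.$$

So $C$ has a bounding vector of norm $1/(5\sqrt m)$ with at most $m\le n/2$ nonzero entries. It can be permuted into any set $J$ of Definition 2.2. Thus $\rho\le5\sqrt m$, a contradiction. □

For every cone as in Theorem 4.2, the worst-case number of $C$-steps from a central start is therefore

$$\Theta\Big(\frac{\sqrt n}{\rho(C)}\log\frac1\varepsilon\Big),\qquad\text{provided }\varepsilon\le\frac1{16}\text{ and }\log\frac1\varepsilon=O\Big(\frac{\sqrt n}{\rho(C)}\Big).$$

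The dependence on $\nu$ is sharp as well, already for steps of type (a). Let

$$\psi(z):=n\log(e^{\rm T}z/n)-\sum_j\log z_j\ge0.$$

**Theorem 4.3.** *Let $4\le\nu\le2n$ and $C=\{z>0\mid\psi(z)\le\nu/4\}\cup\{0\}$. The section of $C$ has a $\nu$-self-concordant barrier. For every linear program, every chord of the central path with $\tau=1-\sqrt{\nu/(8n)}$ has $\bar x,\bar s\in C$, and is thus a $C$-step of type* (a).

**Proof.** The function $\psi$ is invariant under positive scaling, and $\psi(z)\le\sum_j(z_j-1-\log z_j)$. Apply this to $\bar x/\tau$ and $\bar s/\tau$. The logarithms cancel in the sum, and (12) gives

$$\psi(\bar x)+\psi(\bar s)\le n(1-\tau)^2/\tau\le\nu/4.$$

This proves the second assertion.

On the hyperplane $e^{\rm T}z=n$, the function $\psi$ is the logarithmic barrier. In particular, $C$ is convex. Put $\kappa=\nu/4\ge1$ and $H=-\kappa\log(\kappa-\psi)$. Along a line in this hyperplane, write

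$$\phi=\frac{\kappa\psi''}{\kappa-\psi},\qquad\chi=\frac{\sqrt\kappa\,\psi'}{\kappa-\psi}.$$

Then

$$H'=\sqrt\kappa\,\chi,\qquad H''=\phi+\chi^2,\qquad H'''=\frac{\kappa\psi'''}{\kappa-\psi}+\frac{3\phi\chi+2\chi^3}{\sqrt\kappa}.$$

Since $|\psi'''|\le2(\psi'')^{3/2}$ and $\kappa/(\kappa-\psi)\ge1$, the first term of $H'''$ has modulus at most $2\phi^{3/2}$. Squaring shows that $|3\phi\chi+2\chi^3|\le2(\phi+\chi^2)^{3/2}$. Thus $F=4H$ satisfies $|F'''|\le2(F'')^{3/2}$ and $(F')^2\le\nu F''$. It tends to infinity at the boundary of the section, which completes the proof. □

## 5. Comparisons

Every $z\in C_0$ satisfies $z_j\le2e^{\rm T}z/n$ [13, Lemma 2.1], so $\rho(C_0)\le2$. By Corollary 4.1, no choice of directions and step lengths within $\mathcal N(\beta)$ improves on the order $\sqrt n\log(1/\varepsilon)$ when $\varepsilon\le1/16$ and $\log(1/\varepsilon)=O(\sqrt n)$. This bound has none of the losses in $n$ that occur in [5,9].

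Much larger cones fare no better. Suppose that the section of $C$ is centrally symmetric about a point $z^0$. Then $z\le2z^0$ on the section, and every set of at least $n/2$ indices contains one with $z_j^0\le2$. Hence $\rho\le4$.

Similarly, for $\kappa\ge1$ the cone

$$\{z\ge0\mid z_j\le\kappa\,e^{\rm T}z/n\text{ for all }j\}$$

has reach at most $\kappa$, although its subproblem is itself a linear program. Its section misses at most a fraction $n\exp(-\kappa/2)$ of the volume of the simplex. For $\kappa=4\log n$, it therefore fills all but a fraction $1/n$ of the orthant, and still saves at most a factor $O(\log n)$ in the range of Corollary 4.1.

For Algorithm 1 of [13] itself, neither a special instance nor a restriction on $\varepsilon$ is needed.

**Proposition 5.1.** *On every linear program, an iteration of Algorithm 1 of [13] that starts on the boundary of $\mathcal N(\beta)$, with a positive duality gap, removes at most a fraction $114/((1-\beta)\sqrt n)$ of that gap.*

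**Proof.** Normalize $e^{\rm T}v=n$. Put $w=v-e$, $V=\operatorname{diag}(v)$ and $\gamma=\|v\|^2/n\le2$. Then $\|w\|\ge\beta$, and $v\ge(1-\beta)e$ by [13, Lemma 2.1]. By [13, Section 2.3], the scaled direction is

$$p=\frac2{\xi+1}(rq-v),\qquad q=\gamma e-v,\qquad\xi^2+1=\frac{2n}{1-\beta^2},\qquad r=\frac{\xi^2+1}{2\xi}\ge\sqrt{n/2},$$

and a step of length $t$ removes the fraction $2t/(\xi+1)$ of the gap.

Let $\pi(t')$ be the vector of products $x_js_j$ after a step of length $t'$, projected orthogonally to $e$. It is a quadratic polynomial in $t'$. A vector $z\in\mathcal N(\beta)$ with mean $\bar z$ has $\|z-\bar ze\|\le\sqrt2\beta\bar z$ and $z_j\le2\bar z$. Its vector of squares is therefore within $5\beta\|z\|^2/n$ of $\bar z^2e$. As the gap decreases along the step, we get $\|\pi(t')\|\le10\beta$ on $[0,t]$. Hence

$$t\,\|\pi'(0)\|=\|4\pi(t/2)-3\pi(0)-\pi(t)\|\le80\beta.$$

On the other hand, $e^{\rm T}Vq=0$, so that

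$$\pi'(0)=\frac2{\xi+1}(\gamma e-Vv+rVq).$$

Using $e^{\rm T}w=0$ and $q+w=(\gamma-1)e$, we find

$$-w^{\rm T}(\gamma e-Vv)=\sum_jw_j^2(2+w_j)\ge0,\qquad-w^{\rm T}Vq=q^{\rm T}Vq\ge(1-\beta)\|w\|^2.$$

It follows that $\|\pi'(0)\|\ge2r(1-\beta)\beta/(\xi+1)$. Therefore $2t/(\xi+1)\le80/((1-\beta)r)$, which proves the claim. □

All iterations after the first start on the boundary of $\mathcal N(\beta)$. Together with [13, Lemma 4.1], the proposition shows that, for fixed $\beta$ and large $n$, each of them removes a fraction $\Theta(1/\sqrt n)$ of the gap. From the second iteration on, the worst-case rate of that algorithm is also its best-case rate.

We close with the limits of our results.

- **Choice of the cone.** The cone may change with the iteration and with the data, provided that all cones used lie in one fixed inscribed cone, whose reach then enters the bound. By (3), this includes an arbitrary choice among the permutation invariant cones satisfying the hypothesis of Theorem 2.1 with a given $\nu$. Some restriction is necessary, because the two-dimensional cone spanned by $v$ and a scaled optimal solution permits termination in one step.
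- **Wide neighbourhoods.** The one-sided neighbourhoods, which bound the products $x_js_j$ only from below, are not contained in a cone of small reach. We obtain no bound for them.
- **Meaning of sharpness.** Theorems 4.2 and 4.3 exhibit short sequences of $C$-steps. They do not assert that repeated minimization of the duality gap over the cone produces such a sequence.
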